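\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}

\newcommand{\X}{{\bf X}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\W}{{\bf W}}
\newcommand{\B}{{\bf B}}
\newcommand{\x}{{\bm x}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\tb}{\tilde{\bm\beta}}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bg}{\bm\gamma}
\newcommand{\Sig}{\bm\Sigma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\A}{\mathcal A}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Exact Variable Selection by the Conditional Median under Gaussian Design: Minimax Sample Size and a Lattice-Based Computational Barrier}
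\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Median regression protects variable selection from heavy tails and heteroscedasticity. We determine the cost of this protection in sparse single index models with standard normal predictors. The errors have conditional median zero and a conditional density that is bounded, and bounded away from zero near the origin. Otherwise they may depend arbitrarily on the predictors. Let the unit index vector have at most $s$ nonzero entries, each of size at least $\theta$, where $\theta\le1/(2\sqrt s)$. Up to logarithmic factors, the minimax sample size for recovering the active set is $\sqrt s\,\theta^{-2}+s\,\theta^{-4/3}$. This holds for linear links and, when $\theta\ge1/s$, for unknown nondegenerate links with bounded Lipschitz derivative. Our optimal procedure uses exhaustive search. If the continuous learning with errors problem is hard, and the dimension $p$ and $1/\theta$ are polynomial in $s$, every polynomial-time method needs $s^{1-o(1)}\theta^{-2}$ observations. For linear links, thresholded $\ell_1$-penalized median regression attains this bound. When $\theta\asymp s^{-1/2}$, the two sample sizes are about $s^{5/3}$ and $s^2$, compared with $s\log p$ for mean regression with sub-Gaussian errors.
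\end{abstract}

\section{Introduction}\label{sec:intro}
A basic question about any variable selection problem is how many observations it requires. Consider a single index model whose unit coefficient vector $\bbeta\in\R^p$ has at most $s$ nonzero entries, each of size at least $\theta$. For a linear link with standard normal predictors and errors, the answer is of order $\theta^{-2}\log p$ \cite{wainwright}. This is $s\log p$ when the active coefficients have equal size. The same order suffices for a broad class of unknown links if the errors are independent of the predictors \cite{neykov}.

Robust methods aim to work under much weaker conditions on the errors. Soale, Lukman and Ali \cite{soale} argue for basing selection on the conditional median. The median needs no moments, does not rely on a monotone link, and allows the error distribution to vary with all the predictors. Their sparse median outer product of gradients (smOPG) aggregates local penalized median fits. However, their local rate needs $nh^{p+2}\to\infty$ for a vanishing bandwidth $h$, and their recovery result assumes a bound on the aggregated error. The sample size that median-based selection requires is left open.

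To our knowledge, it has not been determined even for a linear link. Penalized median regression has Euclidean error of order $(s\log p/n)^{1/2}$ \cite{belloni}, and this does not require a smooth error density \cite{wanghe}. Thresholding then recovers the active set when $n\gtrsim s\theta^{-2}\log p$, and the same signal condition appears in \cite{fxz}. Tan, Wang and Zhou \cite{twz} weaken it by smoothing the loss, under a Lipschitz conditional density and further growth conditions. Without smoothness, a factor of about $s$ separates the known upper bounds from the classical lower bound.

We close this gap for standard normal predictors and error densities that are bounded, and bounded away from zero near the median. Neither of the known bounds is the minimax answer. Up to factors logarithmic in $p/\theta$, the sample sizes for $\theta\le1/(2\sqrt s)$ are as follows.
\begin{center}
\begin{tabular}{lcc}
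\toprule
& general $\theta$ & $\theta\asymp s^{-1/2}$\\ \midrule
Linear mean, sub-Gaussian errors (classical) & $\theta^{-2}$ & $s$\\
Median, any procedure & $\sqrt s\,\theta^{-2}+s\,\theta^{-4/3}$ & $s^{5/3}$\\
Median, polynomial time & $s^{1-o(1)}\theta^{-2}$ & $s^{2-o(1)}$\\ \bottomrule
\end{tabular}
\end{center}
The second row is unconditional. It holds for linear links, and for unknown smooth nondegenerate links, monotone or not, when $\theta\ge1/s$. The lower bound in the third row takes $p$ and $1/\theta$ polynomial in $s$. It assumes hardness of continuous learning with errors (CLWE), which follows from quantum hardness of standard worst-case lattice problems \cite{clwe}. Its matching upper bound is for linear links. All the lower bounds already hold with a linear link, light-tailed errors and $p=s$. Thus, although median regression is a linear program, using the median optimally for selection is intractable under this assumption.

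Quadratic sample sizes have been found in other selection and estimation problems. They arise in sparse regression with adversarial outliers \cite{brennan}, and in sup-norm recovery when the noise may be chosen after seeing the whole design matrix \cite{chen}. A statistical query barrier for contaminated responses is given in \cite{dgkpx}. Our data are independent draws from a correctly specified model, and the difficulty does not come from searching over supports. Lattice assumptions have been used for periodic single index models \cite{song}, classification with Massart noise \cite{dkmr} and sparse linear regression \cite{gvv}. We borrow from this work the idea of hiding an oscillation along an unknown direction. Here the direction is the estimation error of the other coefficients.

Our upper bound uses the energy increment argument of Frieze and Kannan \cite{fk}. A related use of growing subspaces under Gaussian design appears in \cite{dikz}. One of our lower bounds uses the mixture method for signal detection \cite{itv}. The term $s\theta^{-4/3}$ corresponds to $\theta\asymp(s/n)^{3/4}$, an order familiar from remainder bounds in Bahadur representations \cite{bahadur,heshao}. Here it limits every selection procedure.

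Section~\ref{sec:cost} states the model and explains why the median differs from the mean. Sections~\ref{sec:pop} and \ref{sec:sample} develop the optimal procedure, first for the population and then for a sample. Section~\ref{sec:theory} contains the main theorems, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\I$ for an indicator, and ${\bf e}_j$ for the $j$th coordinate vector. Positive constants $c,C$ may change between occurrences and depend only on the constant $L$ below.

\section{The Cost of Median-Based Variable Selection}\label{sec:cost}
Fix $L\ge100$, integers $2\le s\le p$, and $0<\theta\le1/(2\sqrt s)$. We observe independent copies of $(\X,Y)$, where
\begin{equation}\label{eq:model}
Y=m(\X)+\epsilon,\qquad m(\x)=g(\bbeta^\top\x).
\end{equation}

\begin{assumption}\label{as:x}
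$\X\sim N_p(\bm0,{\bf I})$ and $\|\bbeta\|_2=1$. The active set $\A=\{j:\beta_j\ne0\}$ satisfies $|\A|\le s$ and $\min_{j\in\A}|\beta_j|\ge\theta$.
\end{assumption}

\begin{assumption}\label{as:e}
Given $\X=\x$, the error has median zero and a density $f(\cdot\mid\x)$ with $f(t\mid\x)\le L$ for all $t$ and $f(t\mid\x)\ge1/L$ for $|t|\le1$.
\end{assumption}

\noindent Assumption~\ref{as:e} is a quantitative counterpart of the conditions on the errors in Assumptions 1 and 2 of \cite{soale}. It imposes no moments and no modulus of continuity. For example, it allows normal errors mixed with a fraction of Cauchy outliers that depends on $\x$.

\begin{assumption}\label{as:g}
The link belongs to the class $\mathcal G$ of differentiable functions such that $|g(0)|\le L$, $|g'|\le L$, $g'$ is $L$-Lipschitz, and $\int_{-1}^1g'(t)^2dt\ge1/L$.
\end{assumption}

Let $\mathcal P$ be the class of laws satisfying these assumptions. Let $\mathcal L\subset\mathcal P$ be the subclass in which $g(t)$ is a multiple of $t$. For $0\le\nu\le1$, let $\mathcal L_\nu\subseteq\mathcal L$ be the subclass in which
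\[
|f(t\mid\x)-f(t'\mid\x)|\le L|t-t'|^\nu\quad\text{for all }t\neq t'\text{ and all }\x .
\]
Thus $\mathcal L_0=\mathcal L$, and $\nu=1$ corresponds to the condition on the density in (C2) of \cite{soale}. A procedure \emph{succeeds} on a class if $\Pr(\widehat\A=\A)\ge0.9$ under every law in the class. It may use $s$, $\theta$ and $L$.

If $\E(Y\mid\X)=\bbeta^\top\X$, then $\E(X_jY)=\beta_j$, however the errors depend on $\X$. Each coefficient can therefore be estimated without knowing the others. The median has no such identity. Its estimating equations involve residuals, and residuals are known only to within about $(s/n)^{1/2}$.

The following informal example shows why this matters. Write $Y=\bg^\top\Z+e$, where $\Z=(X_2,\ldots,X_s)^\top$, and let $e$ have conditional density
\begin{equation}\label{eq:example}
\phi(t)\{1+\alpha(X_1)\sin(t/h)\}.
\end{equation}
The oscillation moves the median by about $h\alpha(X_1)$, so $X_1$ is active. If $h\ll(s/n)^{1/2}$, ordinary fitted residuals wash the oscillation out. It can still be found by searching for a $\bg$ that brings it into phase, and this search is a lattice problem. If the oscillation is confined to a short interval around zero and has amplitude below about $h^{1/2}$, even exhaustive search fails. The effect hidden in this way is about $(s/n)^{3/4}$.

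\section{Active set selection via an approximate symmetry}\label{sec:pop}
Suppose we have a unit vector $\tb$ with support $\mathcal S$, $|\mathcal S|\le s$, and a link $\tilde g\in\mathcal G$ such that
\begin{equation}\label{eq:pilot}
\|\tb-\bbeta\|_2\le r,\qquad \sup_{|t|\le1}|\tilde g(t)-g(t)|\le r .
\end{equation}
We may replace $(\bbeta,g)$ by $(-\bbeta,g(-\cdot))$ here, since this does not change the model. In the cases of interest $r$ is much larger than $\theta$, so thresholding $\tb$ is not enough.

Put $u=\tb^\top\X$ and divide $[-1,1]$ into $M$ equal intervals. Consider the functions that are affine on each interval and zero outside $[-1,1]$. Let $\B(u)\in\R^{2M}$ be a basis for them that is orthonormal under $N(0,1)$. Then $\|\B(u)\|_2\le C\sqrt M$. Define
\[
\W=\I(|u|\le1)\bigl(\B(u),\ \kappa^{-1}\tilde g'(u)(\X-u\tb)\bigr),\qquad
\kappa^2=\E\{\tilde g'(u)^2\I(|u|\le1)\},
\]
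so that $\phi(1)/L\le\kappa^2\le L^2$. The vector $\W$ takes values in $\mathbb V=\R^{2M}\times\tb^\perp$, and $\E(\bv^\top\W)^2=\|\bv\|_2^2$ for $\bv\in\mathbb V$. An element $\Delta=(\ba,\bb)$ of $\mathbb V$ represents a correction $\ba^\top\B$ to the link and a correction $\bb/\kappa$ to the index.

At most $J=\min\{s,\lfloor r^2/\theta^2\rfloor\}$ active predictors lie outside $\mathcal S$. We therefore set
\begin{align*}
\mathcal D&=\{(\ba,\bb)\in\mathbb V:\ \textstyle\sup_t|\ba^\top\B(t)|\le r,\ \|\bb\|_2\le\kappa r,\ \|\bb_{\mathcal S^c}\|_0\le J\},\\
\mathcal U&=\{(\ba,\bb)\in\mathbb V:\ \|(\ba,\bb)\|_2=1,\ \|\bb_{\mathcal S^c}\|_0\le2J\},
\end{align*}
and $\|{\bf z}\|_*=\sup_{\bv\in\mathcal U}\bv^\top{\bf z}$. The target is $\Delta^*=(\ba^*,\bb^*)$. Here $\ba^{*\top}\B$ interpolates $g-\tilde g$ at the endpoints of the intervals, and $\bb^*=\kappa\{\bbeta-(\bbeta^\top\tb)\tb\}$.

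With the residual $R=Y-\tilde g(u)$, the median estimating equation is $D(\Delta)=\bmu$, where
\begin{equation}\label{eq:D}
D(\Delta)=\E\bigl[\W\{\I(R\le\Delta^\top\W)-\I(R\le0)\}\bigr],\qquad
\bmu=\E\bigl[\W\{\tfrac12-\I(R\le0)\}\bigr].
\end{equation}
The map $D$ involves only observations with small residuals, so it can be estimated accurately. The obstacle is $\bmu$, whose estimation error has length about $(s/n)^{1/2}$. We show that most of $\bmu$ need not be estimated.

Let $N_0$ be the space of vectors supported on $\mathcal S$ and orthogonal to $\tb$. For a subspace $N\subseteq N_0$, let $\mathcal O(N)$ be the group of orthogonal maps of $\R^p$ that fix $N^\perp$ pointwise. These maps act on $\mathbb V$ through $\bb$, and they preserve $\mathcal D$, $\mathcal U$ and $\|\cdot\|_*$.

\begin{theorem}\label{thm:pop}
Suppose Assumptions \ref{as:x}--\ref{as:g} and \eqref{eq:pilot} hold, with $0<r\le c$ for a small enough $c$.
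\begin{enumerate}
\item[(a)] We have $\Delta^*\in\mathcal D$, $|\tilde\beta_j+b_j^*/\kappa-\beta_j|\le r^2$ for all $j$, and
$\|D(\Delta^*)-\bmu\|_*\le C(r^{3/2}+M^{-2})$. The term $M^{-2}$ is absent if $g$ and $\tilde g$ are linear.
\item[(b)] For $\Delta,\Delta'\in\mathcal D$, we have $\|\Delta-\Delta'\|_2\le2L\|D(\Delta)-D(\Delta')\|_*$.
\item[(c)] For every $\delta>0$ there is a subspace $N\subseteq N_0$, of codimension at most $C_1r^2/\delta^2$ in $N_0$, such that
\[
\|D(O\Delta)-OD(\Delta)\|_*\le2\delta\quad\text{for all }O\in\mathcal O(N),\ \Delta\in\mathcal D .
\]
The constant $C_1$ depends only on $L$.
\end{enumerate}
\end{theorem}

\noindent Part (c) is a form of sufficient dimension reduction for the errors. Their density may depend on every predictor, yet the estimating equation behaves as if it did not depend on the projection of $\X$ on $N$. Rotating $\bmu$ within $N\cap{\bf e}_j^\perp$ therefore rotates the solution, approximately, and leaves its $j$th coordinate unchanged. To estimate $\beta_j$ we need only the length of that component of $\bmu$. A length can be estimated to within about $s^{1/4}/\sqrt n$.

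\section{Sample-level estimation}\label{sec:sample}
For convenience, suppose there are $5n$ observations, split into five equal parts. Put $\ell=\log(np)$ and
\[
r=C_0\ell r_0,\qquad \delta=c_0\theta,\qquad K=C_1r^2/\delta^2 .
\]
For the class $\mathcal P$, take $r_0=(s/n)^{1/2}+n^{-1/3}$ and $M=\lceil C_2\delta^{-1/2}\rceil$. For the class $\mathcal L$, take $r_0=(s/n)^{1/2}$ and $M=1$. The constants depend only on $L$ and are fixed in the proofs.

\begin{enumerate}
\item From the first two parts, compute a pilot $(\tb,\tilde g)$ by least absolute deviations and local medians, as in Lemma~\ref{lem:pilot}.
\item From the third part, form the empirical version $\widehat D$ of $D$. Find a subspace $\widehat N\subseteq N_0$ of codimension at most $K$ such that
\[
\|\widehat D(O\Delta)-O\widehat D(\Delta)\|_*\le4\delta\quad\text{for all }O\in\mathcal O(\widehat N),\ \Delta\in\mathcal D .
\]
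\item From the last two parts, form independent empirical versions $\hat\bmu,\hat\bmu'$ of $\bmu$. For each $j$, let $P_j$ project $\mathbb V$ onto $N_j=\widehat N\cap{\bf e}_j^\perp$. Pick any unit vector ${\bf z}_j\in N_j$, or ${\bf z}_j=\bm0$ if $N_j=\{\bm0\}$, and set
\[
\hat\rho_j=\bigl\{(\hat\bmu^\top P_j\hat\bmu')_+\bigr\}^{1/2},\qquad
\check\bmu_j=\hat\bmu-P_j\hat\bmu+\hat\rho_j{\bf z}_j .
\]
\item For each $j$, find $\widehat\Delta^{(j)}=(\hat\ba^{(j)},\hat\bb^{(j)})\in\mathcal D$ with $\|\widehat D(\widehat\Delta^{(j)})-\check\bmu_j\|_*\le9\delta$. Return
\[
\widehat\A=\{j:\ |\tilde\beta_j+\hat b^{(j)}_j/\kappa|>\theta/2\}.
\]
\end{enumerate}
Choices are made by any measurable rule. If a step has no solution, the procedure returns the empty set.

\begin{remark}
Steps 1, 2 and 4 are exhaustive searches. The procedure serves to identify the statistical limit and is not proposed for data analysis. By Theorem~\ref{thm:hard} below, no efficient procedure has the same guarantee unless CLWE is easy.
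\end{remark}

\section{Theoretical properties}\label{sec:theory}
\subsection{Minimax sample size}
Define
\[
n^*(s,\theta)=\frac{\sqrt s}{\theta^2}+\frac{s}{\theta^{4/3}} .
\]

\begin{theorem}\label{thm:upper}
There is a constant $A$, depending only on $L$, for which the procedure of Section~\ref{sec:sample} satisfies $\Pr(\widehat\A=\A)\ge1-C/n\geq 0.9$
\begin{enumerate}
\item[(a)] uniformly on $\mathcal L$, if $n\ge A\log^3(np)\,n^*(s,\theta)$;
\item[(b)] uniformly on $\mathcal P$, if $n\ge A\log^3(np)\{n^*(s,\theta)+\theta^{-5/2}\}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\theta_0>0$ such that the following hold when $2\le s\le p$ and $\theta\le\min\{\theta_0,1/(2\sqrt s)\}$.
\begin{enumerate}
\item[(a)] For $1/2\le\nu\le1$, no procedure succeeds on $\mathcal L_\nu$ with $n\le c\,s\,\theta^{-2/(1+\nu)}/\log^2(1/\theta)$ observations.
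\item[(b)] No procedure succeeds on $\mathcal L$ with $n\le c\sqrt s\,\theta^{-2}/\log(1/\theta)$ observations.
\end{enumerate}
In particular, success on $\mathcal L$ or on $\mathcal P$ requires $n\ge (c/2)\,n^*(s,\theta)/\log^2(1/\theta)$.
\end{theorem}

\noindent Thus $n^*(s,\theta)$ is the minimax sample size on $\mathcal L$, up to logarithms. The same is true on $\mathcal P$ when $\theta\ge1/s$, because then $\theta^{-5/2}\le\sqrt s\,\theta^{-2}$. The two terms of $n^*$ are equal at $\theta=s^{-3/4}$, and the second dominates for stronger signals.

\begin{remark}
A Lipschitz error density does not restore the classical sample size. For $\nu=1$ and $\theta\asymp s^{-1/2}$, part (a) still requires $n\gtrsim s^{3/2}/\log^2s$.
\end{remark}

\subsection{Support recovery in polynomial time}
In the CLWE problem of dimension $q$, one is given polynomially many independent pairs $({\bf V}_i,A_i)$ with ${\bf V}_i\sim N_q(\bm0,{\bf I})$. The task is to distinguish
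\begin{equation}\label{eq:clwe}
A_i=6\sqrt q\,{\bf w}^\top{\bf V}_i+\xi_i \pmod{2\pi}
\end{equation}
from the case where $A_i$ is uniform on $[0,2\pi)$ and independent of ${\bf V}_i$. Here ${\bf w}$ is a hidden, uniformly distributed unit vector, and the $\xi_i$ are independent $N(0,1)$ variables.

Bruna, Regev, Song and Tang \cite{clwe} parametrize CLWE by a noise level $\beta\in(0,1)$ and a frequency $\gamma\ge2\sqrt q$, with $\gamma/\beta$ polynomially bounded. They prove that a polynomial-time algorithm for it gives polynomial-time quantum algorithms that approximate the lattice problems GapSVP and SIVP within polynomial factors on every $q$-dimensional lattice. After rescaling, \eqref{eq:clwe} is their problem with $\beta=(2\pi)^{-1/2}$ and $\gamma=6\{q/(2\pi)\}^{1/2}>2\sqrt q$. As is usual for this problem, we describe algorithms in exact real arithmetic.

\begin{theorem}\label{thm:hard}
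Fix $\eta>0$ and $0\le\nu\le1$. Let $p=p(s)\ge s$ and $\theta=\theta(s)\le1/(2\sqrt s)$ be efficiently computable, with $p$ and $1/\theta$ bounded by polynomials in $s$. Suppose that, for all large $s$, a randomized polynomial-time procedure succeeds on $\mathcal L_\nu$ with
\[
n\le s^{1-\eta}\,\theta^{-2/(1+\nu)}
\]
observations. Then CLWE can be solved in polynomial time with advantage at least $0.8-o(1)$.
\end{theorem}

\noindent For $\nu=0$, the theorem excludes $n\le s^{1-\eta}\theta^{-2}$ on $\mathcal L$, and hence on $\mathcal P$, if CLWE is hard. It applies to every polynomial-time implementation of smOPG, whatever the kernel and tuning. The next result is essentially known \cite{belloni,wanghe}. We include it to show that the exponent is sharp.

\begin{proposition}\label{prop:lad}
Let $\hat\bb$ minimize $n^{-1}\sum_i|Y_i-\bb^\top\X_i|+\lambda\|\bb\|_1$, where $\lambda=\{8\log(40p)/n\}^{1/2}$. The rule $\widehat\A=\{j:|\hat b_j|>\theta/\sqrt{8L}\}$ succeeds on $\mathcal L$ when $n\ge Cs\theta^{-2}\log p$.
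\end{proposition}

\begin{remark}
The gap survives some smoothness. Let $\theta\asymp s^{-1/2}$ and $0\le\nu<1/2$. Since $\mathcal L_{1/2}\subseteq\mathcal L_\nu\subseteq\mathcal L$, the minimax sample size on $\mathcal L_\nu$ is $s^{5/3}$ up to logarithms. If CLWE is hard and $p$ is polynomial in $s$, polynomial-time methods need $s^{1+1/(1+\nu)-o(1)}$ observations, which is larger by a power of $s$.
\end{remark}

\section{Conclusion}\label{sec:conc}
With standard normal predictors and only upper and lower bounds on the error density, selecting variables by the conditional median is polynomially harder than selecting them by the mean. For $s$ coefficients of comparable size, about $s^{5/3}$ observations are necessary and sufficient, even with an unknown smooth link. If CLWE is hard, efficient methods need about $s^2$. For linear links, thresholding a penalized median fit then has the best exponent available in polynomial time.

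Our upper bounds use a standard normal design, and the efficient one uses a linear link. We have not determined the minimax sample size for correlated designs, for $\nu>1/2$, or for unknown links with $\theta<1/s$.

\begin{thebibliography}{99}\small
\bibitem{bahadur} R. R. Bahadur. A note on quantiles in large samples. \emph{Ann. Math. Statist.}, 37, 1966.
\bibitem{belloni} A. Belloni and V. Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.}, 39, 2011.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{brennan} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.
\bibitem{clwe} J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem{chen} Z. Chen, J. Li, K. Tian and Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.
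\bibitem{dgkpx} I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia and D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.
\bibitem{dikz} I. Diakonikolas, G. Iakovidis, D. M. Kane and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. Preprint, 2025.
\bibitem{dkmr} I. Diakonikolas, D. M. Kane, P. Manurangsi and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. \emph{NeurIPS}, 2022.
\bibitem{fxz} J. Fan, L. Xue and H. Zou. Strong oracle optimality of folded concave penalized estimation. \emph{Ann. Statist.}, 42, 2014.
\bibitem{fk} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.
\bibitem{gvv} A. Gupte, N. Vafa and V. Vaikuntanathan. Sparse linear regression and lattice problems. \emph{TCC}, 2024.
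\bibitem{heshao} X. He and Q.-M. Shao. On parameters of increasing dimensions. \emph{J. Multivariate Anal.}, 73, 2000.
\bibitem{itv} Yu. I. Ingster, A. B. Tsybakov and N. Verzelen. Detection boundary in sparse regression. \emph{Electron. J. Stat.}, 4, 2010.
\bibitem{neykov} M. Neykov, Q. Lin and J. S. Liu. Signed support recovery for single index models in high-dimensions. arXiv:1511.02270, 2015.
\bibitem{soale} A.-N. Soale, A. F. Lukman and E. Ali. Robust dual-regularized variable selection under outlier contamination. arXiv:2609.21342, 2026.
\bibitem{song} M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.
\bibitem{twz} K. M. Tan, L. Wang and W.-X. Zhou. High-dimensional quantile regression: convolution smoothing and concave regularization. \emph{J. R. Stat. Soc. B}, 84, 2022.
\bibitem{wainwright} M. J. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory}, 55, 2009.
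\bibitem{wanghe} L. Wang and X. He. Analysis of global and local optima of regularized quantile regression in high dimensions: a subgradient approach. \emph{Econometric Theory}, 40, 2024.
\end{thebibliography}

\appendix
\section*{Appendix of Proofs}
Write $G(t,\x)=\Pr(\epsilon\le t\mid\X=\x)-1/2$. As a function of $t$, it is nondecreasing and $L$-Lipschitz, vanishes at zero, and has slope at least $1/L$ on $[-1,1]$.

We use Bernstein's inequality in the following form \cite[Theorem 2.10]{blm}. If $\E|\zeta|^k\le k!\,VB^{k-2}/2$ for all $k\ge2$, then with probability at least $1-2e^{-t}$ the mean of $n$ independent copies of $\zeta$ is within $(2Vt/n)^{1/2}+Bt/n$ of $\E\zeta$.

Given $u$, every linear function of $\W$ is normal, possibly degenerate. For $\bv\in\mathcal U$ and $\Delta\in\mathcal D$,
\begin{equation}\label{eq:mom}
\E\{(\bv^\top\W)^2\mid u\}\le CM,\qquad \E(\bv^\top\W)^2=1,\qquad \E\{(\Delta^\top\W)^2\mid u\}\le Cr^2 .
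\end{equation}
Higher conditional moments follow from $\E|\zeta|^k\le(Ck\,\E\zeta^2)^{k/2}$, which holds for any normal variable $\zeta$.

\subsection*{Upper bounds}
\begin{proof}[Proof of Theorem \ref{thm:pop}]
Put $Q=\{m(\X)-\tilde g(u)\}\I(|u|\le1)$. By \eqref{eq:D},
\begin{equation}\label{eq:score}
D(\Delta)-\bmu=\E\{\W\,G(\Delta^\top\W-Q,\X)\}.
\end{equation}

(a) Let $\bbeta_\perp=\bb^*/\kappa$. Then $\|\bbeta_\perp\|_2\le r$ and $0\le1-\bbeta^\top\tb\le r^2/2$. Outside $\mathcal S$, the vectors $\bbeta_\perp$ and $\bbeta$ agree, so $\bbeta_\perp$ has at most $J$ nonzero entries there. The interpolant of $g-\tilde g$ is bounded by $r$. This proves the first two claims.

For $|u|\le1$, Taylor's formula gives
\[
|m(\X)-g(u)-g'(u)\bbeta_\perp^\top\X|\le C\{r^2+(\bbeta_\perp^\top\X)^2\}.
\]
On $[-1,1]$, the function $g-\tilde g$ is bounded by $r$ and has a $2L$-Lipschitz derivative. A difference quotient with step $\sqrt r$ shows that $|g'-\tilde g'|\le C\sqrt r$ there. The interpolation error is at most $CM^{-2}$, and it is zero for linear links. Hence
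\[
\{\E(\Delta^{*\top}\W-Q)^2\}^{1/2}\le C(r^{3/2}+M^{-2}).
\]
The last claim follows from \eqref{eq:score}, the bound $|G(t,\x)|\le L|t|$ and the Cauchy--Schwarz inequality.

(b) Let $\zeta=(\Delta-\Delta')^\top\W$. Let $E$ be the event that $|\Delta^\top\W|$, $|\Delta'^\top\W|$ and $|Q|$ are all at most $1/2$. Since $\E(Q^2\mid u)\le Cr^2$, \eqref{eq:mom} gives $\Pr(E^c\mid u)\le Cr^2$. By conditional normality, $\E\{\zeta^2\I(E^c)\mid u\}\le Cr\,\E(\zeta^2\mid u)$. For small $r$, \eqref{eq:score} and the monotonicity of $G$ now give
\[
(\Delta-\Delta')^\top\{D(\Delta)-D(\Delta')\}\ge L^{-1}\E\{\zeta^2\I(E)\}\ge\|\Delta-\Delta'\|_2^2/(2L).
\]
The claim follows because $\Delta-\Delta'$ is a multiple of an element of $\mathcal U$.

(c) Let $\tau$ be independent of $\X$, with Cauchy density $\pi_r(t)=r/\{\pi(r^2+t^2)\}$. Let $F=f_R(\tau\mid\X)$, where $f_R$ is the conditional density of $R$, so that $0\le F\le L$. For $\bv\in\mathcal U$ and $\Delta\in\mathcal D$, define
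\[
\Xi_{\bv,\Delta}(\tau,\X)=\bv^\top\W\,\{\I(\tau\le\Delta^\top\W)-\I(\tau\le0)\}/\pi_r(\tau).
\]
Then $\bv^\top D(\Delta)=\E(F\,\Xi_{\bv,\Delta})$. Integrating over $\tau$, conditioning on $u$ and using \eqref{eq:mom}, we get
\begin{equation}\label{eq:xi}
\E\,\Xi_{\bv,\Delta}^2=\pi\,\E\Bigl[(\bv^\top\W)^2\Bigl\{r|\Delta^\top\W|+\frac{|\Delta^\top\W|^3}{3r}\Bigr\}\Bigr]\le Cr^2 .
\end{equation}

For $N\subseteq N_0$, let $F_N$ be the conditional expectation of $F$ given $\tau$ and the projection of $\X$ on $N^\perp$. Start with $N=N_0$. Suppose that
\[
|\E\{(F-F_N)\Xi_{\bv,\Delta}\}|>\delta\quad\text{for some }\bv\in\mathcal U,\ \Delta\in\mathcal D .
\]
Let $N'$ consist of the vectors of $N$ orthogonal to the $\bb$-components of both $\bv$ and $\Delta$. These two components and $\tb$ lie in $N'^\perp$. Hence $\Xi_{\bv,\Delta}$ is a function of $\tau$ and the projection of $\X$ on $N'^\perp$, and we may replace $F$ by $F_{N'}$ in the last display. By \eqref{eq:xi},
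\[
\E F_{N'}^2-\E F_N^2=\E(F_{N'}-F_N)^2\ge\delta^2/(Cr^2).
\]
Replace $N$ by $N'$ and repeat. Since $\E F_N^2\le L^2$, there are at most $CL^2r^2/\delta^2$ steps, and each removes at most two dimensions. When the process stops,
\begin{equation}\label{eq:reg}
|\bv^\top D(\Delta)-\E(F_N\Xi_{\bv,\Delta})|\le\delta\quad\text{for all }\bv\in\mathcal U,\ \Delta\in\mathcal D .
\end{equation}

Let $O\in\mathcal O(N)$. Replacing $\X$ by $O\X$ preserves the law of $\X$, leaves $u$ and $F_N$ unchanged, and sends $\W$ to $O\W$. Therefore $\E(F_N\Xi_{O\bv,O\Delta})=\E(F_N\Xi_{\bv,\Delta})$. Two applications of \eqref{eq:reg} give $|(O\bv)^\top\{D(O\Delta)-OD(\Delta)\}|\le2\delta$. Taking the supremum over $\bv$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:pilot}
There is $C_0\ge1$ such that, if $r=C_0\ell r_0\le1$, two samples of size $n$ yield a pilot satisfying \eqref{eq:pilot} with probability at least $1-C/n$. For the class $\mathcal L$, the link $\tilde g$ is linear.
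\end{lemma}

\begin{proof}
Take a $1/n$-net of the $s$-sparse unit vectors, with logarithmic size at most $Cs\ell$. For $\mathcal P$, take an $n^{-1/3}$-net of $\mathcal G$ in the supremum norm on $[-4\sqrt\ell,4\sqrt\ell]$, with centers in $\mathcal G$. The usual entropy bound for Lipschitz functions gives logarithmic size at most $C\ell n^{1/3}$. For $\mathcal L$, take a $1/n$-net of the admissible slopes. Composing links and directions gives a finite set $\mathcal F$ with $\log|\mathcal F|\le C\ell nr_0^2$. Some member of $\mathcal F$ is within $Cr_0$ of $m$ in $L_2$.

Let a bar denote truncation to $[-B,B]$, where $B=L(1+4\sqrt\ell)$. Truncation changes $m$, or any $\psi\in\mathcal F$, with probability at most $2e^{-8\ell}$, and by at most $C/n$ in $L_2$. Put
\[
\zeta_\psi=|Y-\bar\psi(\X)|-|Y-\bar m(\X)|,\qquad d_\psi^2=\E\{\bar\psi(\X)-\bar m(\X)\}^2 .
\]
Then $|\zeta_\psi|\le2B$ and $\E\zeta_\psi^2\le d_\psi^2$. Since $\E(|\epsilon-z|-|\epsilon|\mid\X)=2\int_0^zG(t,\X)dt$, we have
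\begin{equation}\label{eq:excess}
L^{-1}\min(z^2,|z|)\le\E(|\epsilon-z|-|\epsilon|\mid\X)\le Lz^2 .
\end{equation}
It follows that $d_\psi^2/(2LB)-C/n\le\E\zeta_\psi\le Ld_\psi^2+C/n$. By Bernstein's inequality, with probability at least $1-C/n$ the sample mean of every $\zeta_\psi$ is within $C(d_\psi\sqrt\ell\,r_0+B\ell r_0^2)$ of its expectation.

Let $\hat\psi\in\mathcal F$ minimize $\sum_i|Y_i-\bar\psi(\X_i)|$ on the first sample. Comparison with the member nearest to $m$ gives
\[
d_{\hat\psi}^2/B\le C(d_{\hat\psi}\sqrt\ell\,r_0+B\ell r_0^2).
\]
So $\hat\psi$ is within $C\ell r_0$ of $m$ in $L_2$. Let $\tb$ be its direction. Expanding $g$ in Hermite polynomials shows that
\[
\E\{\hat\psi(\X)-m(\X)\}^2\ge\E\,\mathrm{Var}\{m(\X)\mid\tb^\top\X\}\ge\{1-(\bbeta^\top\tb)^2\}\mathrm{Var}\{m(\X)\}.
\]
By Assumption~\ref{as:g}, $|g'|\ge c$ on an interval of length $c$ in $[-2,2]$, so $\mathrm{Var}\{m(\X)\}\ge c$. Choose the sign of $\bbeta$ so that $\bbeta^\top\tb\ge0$. Then $\|\tb-\bbeta\|_2\le C\ell r_0$. For $\mathcal L$, the slope of $\hat\psi$ is now within $C\ell r_0$ of that of $g$, and we take $\tilde g$ to be the link of $\hat\psi$.

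For $\mathcal P$, divide $[-1,1]$ into equal cells $I$ of length between $r_0$ and $2r_0$, with midpoints $u_I$. We have $\E\{|m(\X)-g(u_I)|\mid u\in I\}\le C\ell r_0$. Also $G(t+z,\x)\ge t/L-L|z|$ for $0\le t\le1$. So for $t=C'\ell r_0$ with $C'$ large, and $C_0\ge C'$,
\[
\Pr\{Y\le g(u_I)+t\mid u\in I\}\ge1/2+t/(2L).
\]
The same bound holds for the event $Y\ge g(u_I)-t$. With probability at least $1-C/n$, every cell contains at least $cnr_0$ points of the second sample. Since $nr_0^3\ge1$, Hoeffding's inequality shows that, with probability at least $1-C/n$, the sample median of $Y$ in every cell is within $t$ of $g(u_I)$. Choose any $\tilde g\in\mathcal G$ that is within $t$ of these medians at the midpoints. Then $|\tilde g-g|\le2t+2Lr_0$ on $[-1,1]$, which proves the lemma for large $C_0$.
\end{proof}

\begin{lemma}\label{lem:unif}
Suppose $1/n\le r\le1$ and $M\le n$. Given the pilot, with probability at least $1-C/n$,
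\[
\sup_{\Delta\in\mathcal D}\|\widehat D(\Delta)-D(\Delta)\|_*\le C\Bigl[\Bigl\{\frac{r(s+M)\ell}{n}\Bigr\}^{1/2}+\frac{\sqrt M(s+M)\ell}{n}\Bigr].
\]
\end{lemma}

\begin{proof}
For each choice of allowed coordinates outside $\mathcal S$, take a $1/2$-net of the corresponding sphere in $\mathcal U$ and an $(np)^{-3}$-net of the corresponding part of $\mathcal D$. The combined nets have logarithmic size at most $C(s+M)\ell$. For any ${\bf z}\in\mathbb V$, $\|{\bf z}\|_*$ is at most twice the maximum of $\bv^\top{\bf z}$ over the first net.

For net points $\bv$ and $\Delta'$, consider
\[
\zeta_1=\bv^\top\W\{\I(R\le\Delta'^\top\W)-\I(R\le0)\},\qquad
\zeta_2=|\bv^\top\W|\,\I(|R-\Delta'^\top\W|\le1/n).
\]
Given $\X$, each is nonzero with probability at most $L(|\Delta'^\top\W|+2/n)$. The Cauchy--Schwarz inequality given $u$, together with \eqref{eq:mom}, yields
\[
\E|\zeta_i|^k\le k!\,Cr\,(C\sqrt M)^{k-2},\qquad k\ge2,\quad i=1,2 .
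\]
Apply Bernstein's inequality with $t=C(s+M)\ell$. Simultaneously over the nets, the sample means of $\zeta_1$ and $\zeta_2$ deviate from their expectations by at most the stated bound.

Since $\E\|\W\|_2^2\le2M+p$, we have $\max_i\|\W_i\|_2\le(np)^2$ with probability at least $1-C/n$. On this event, if $\Delta'$ is the net point nearest to $\Delta$, then $|(\Delta-\Delta')^\top\W_i|\le1/n$ for all $i$. Hence $|\bv^\top\{\widehat D(\Delta)-\widehat D(\Delta')\}|$ is at most the sample mean of $\zeta_2$, and $\E\zeta_2\le2L/n$. Finally, $\|D(\Delta)-D(\Delta')\|_*\le L\|\Delta-\Delta'\|_2\le L/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Choose $c_0$ so that $40Lc_0\{L/\phi(1)\}^{1/2}\le1/4$. Choose $C_2$ so that the term $CM^{-2}$ in Theorem~\ref{thm:pop}(a) is at most $\delta/2$.

Put $\Lambda=A\ell^3$. The sample size condition gives $s/n\le\theta^{4/3}/\Lambda$ and $\sqrt s/n\le\theta^2/\Lambda$. For $\mathcal P$, it also gives $1/n\le\theta^{5/2}/\Lambda$, and hence $n^{-5/3}\le\theta^4/\Lambda$. In both cases,
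\[
r_0^{3/2}\le C\theta/\sqrt\Lambda,\qquad r_0^2/n\le C\theta^4/\Lambda,\qquad M/n\le C\theta^2/\Lambda .
\]
Since $K+J\le Cr^2/\theta^2$ and $\sqrt M\le C\theta^{-1/4}$, we obtain
\begin{equation}\label{eq:budget}
r^{3/2}+\Bigl\{\frac{(K+J+M+\sqrt s)\ell}{n}\Bigr\}^{1/2}+\frac{\sqrt M(s+M)\ell}{n}\le\frac{C\theta}{\sqrt A},
\end{equation}
where $C$ does not depend on $A$. Note also that $s\ell/n\le r^2$. For large $A$, Lemmas~\ref{lem:pilot} and \ref{lem:unif} and Theorem~\ref{thm:pop}(a) show that, with probability at least $1-C/n$, \eqref{eq:pilot} holds and
\begin{equation}\label{eq:good}
\|D(\Delta^*)-\bmu\|_*\le\delta,\qquad \sup_{\Delta\in\mathcal D}\|\widehat D(\Delta)-D(\Delta)\|_*\le\delta .
\end{equation}
By Theorem~\ref{thm:pop}(c), Step 2 then has a solution. Any solution satisfies
\begin{equation}\label{eq:sym}
\|D(O\Delta)-OD(\Delta)\|_*\le6\delta\quad\text{for all }O\in\mathcal O(\widehat N),\ \Delta\in\mathcal D .
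\end{equation}

Condition on the first three parts of the sample. For a fixed unit vector $\bv\in\mathbb V$, the first two relations in \eqref{eq:mom} still hold. Since $M\ell\le n$, Bernstein's inequality gives
\[
|\bv^\top(\hat\bmu-\bmu)|\le\varsigma:=C(\ell/n)^{1/2}
\]
except with probability $(np)^{-5}$, and likewise for $\hat\bmu'$. For each $j$, apply this to $\hat\bmu$ along $P_j\bmu$ and along an orthonormal basis of $\mathbb V$ made up of bases of $\R^{2M}$, $N_j$ and $N_0\cap N_j^\perp$ and the coordinate vectors outside $\mathcal S$. Apply it to $\hat\bmu'$ along $P_j\hat\bmu$, which is independent of $\hat\bmu'$. All these bounds hold together with probability at least $1-C/n$.

Since $N_j$ has codimension at most $K+1$ in $N_0$, they imply
\[
\|({\bf I}-P_j)(\hat\bmu-\bmu)\|_*\le(2M+K+1+2J)^{1/2}\varsigma .
\]
Put $\rho_j=\|P_j\bmu\|_2$. They also imply $\|P_j\hat\bmu\|_2\le\rho_j+\sqrt s\,\varsigma$, and hence
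\[
|\hat\rho_j^2-\rho_j^2|\le|(P_j\bmu)^\top(\hat\bmu-\bmu)|+|(P_j\hat\bmu)^\top(\hat\bmu'-\bmu)|\le2\rho_j\varsigma+\sqrt s\,\varsigma^2 .
\]
With $x=|\hat\rho_j-\rho_j|$, the left side is at least $x\max(x,\rho_j)$. Therefore $x\le(2+s^{1/4})\varsigma$.

Choose $O_j\in\mathcal O(N_j)$ with $O_jP_j\bmu=\rho_j{\bf z}_j$. By the preceding bounds and \eqref{eq:budget}, $\|\check\bmu_j-O_j\bmu\|_*\le\delta$ for large $A$. Combining this with \eqref{eq:good} and \eqref{eq:sym} gives
\[
\|\widehat D(O_j\Delta^*)-\check\bmu_j\|_*\le\delta+6\delta+\delta+\delta=9\delta .
\]
Thus Step 4 has a solution, and any solution satisfies $\|D(\widehat\Delta^{(j)})-D(O_j\Delta^*)\|_*\le20\delta$. By Theorem~\ref{thm:pop}(b), $\|\widehat\Delta^{(j)}-O_j\Delta^*\|_2\le40L\delta$. Since $O_j$ fixes ${\bf e}_j$, the $j$th coordinate of $O_j\bb^*$ is $b_j^*$. Hence, for all $j$,
\[
|\tilde\beta_j+\hat b_j^{(j)}/\kappa-\beta_j|\le40L\delta/\kappa+r^2<\theta/2,
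\]
and $\widehat\A=\A$.
\end{proof}

\subsection*{Lower bounds}
The proofs of Theorems~\ref{thm:lower} and \ref{thm:hard} share a construction that makes \eqref{eq:example} exact. Here $o(1)$ refers to $\theta\to0$, and $\theta$ is taken sufficiently small. Put
\[
d=s-1,\qquad \vartheta=2\theta,\qquad T=4\{\log(1/\theta)\}^{1/2},\qquad h=(4\vartheta T)^{1/(1+\nu)} .
\]
Then $\vartheta T\le h/4$ and $e^{-T^2/2}=\theta^8$. All sample sizes below satisfy $n\le s\theta^{-2}\le\theta^{-4}$, so
\begin{equation}\label{eq:trunc}
n\Pr\{|N(0,1)|>T\}=o(1).
\end{equation}

Let $\Z=(X_2,\ldots,X_s)^\top$. The predictors $X_{s+1},\ldots,X_p$ are independent of everything else and can be ignored. Let $\bg_0=d^{-1/2}(1,\ldots,1)^\top$ and $\Gamma=\{\bg:\|\bg-\bg_0\|_\infty\le1/(4\sqrt d)\}$. For $\bg\in\Gamma$, the vectors $(0,\bg)$ and $(\vartheta,\bg)$ have norms in $[3/4,3/2]$. Hence both median functions $\bg^\top\Z$ and $\vartheta X_1+\bg^\top\Z$ satisfy Assumptions~\ref{as:x} and \ref{as:g} with a linear link. The predictor $X_1$ is active only in the second.

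\medskip\noindent\emph{The oscillation.} For $H=2Th$ or $H=\infty$, define
\[
w(t)=\sin(t/h)\,e^{-t^2/(2H^2)},\qquad S(t)=\int_{-\infty}^t\phi(z)w(z)\,dz .
\]
The function $w$ is odd and $S$ is even. Let $\varphi(t)=e^{-t^2/(2\sigma^2)}$, where $\sigma^{-2}=1+H^{-2}$, so that $h/\sigma=o(1)$. We have $\sup|\varphi'|+\int|\varphi''|\le4/\sigma$. Two integrations by parts therefore give, uniformly in $t$,
\begin{equation}\label{eq:S}
S(t)=-\phi(0)h\{\varphi(t)\cos(t/h)+o(1)\}.
\end{equation}
In particular, $-S(t)\ge0.9\,\phi(0)h$ for $|t|\le h/4$. Set
\[
\alpha(x)=\frac{\Phi(\vartheta x)-1/2}{-S(\vartheta x)}\quad\text{for }|x|\le T,\qquad \alpha(x)=0\quad\text{otherwise}.
\]
This function is odd. It satisfies $|\alpha(x)|\le2\vartheta|x|/h$ and $|\alpha|\le h^\nu/2\le1/2$.

Let $Y=\bg^\top\Z+e$, with $(X_1,e)$ independent of $\Z$. Under $P_{0,\bg}$, let $X_1$ and $e$ be independent standard normal variables. Under $P_{1,\bg}$, let their joint density be
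\begin{equation}\label{eq:joint}
\phi(x)\phi(t)\{1+\alpha(x)w(t)\}.
\end{equation}
Both marginals of \eqref{eq:joint} are standard normal, since $\alpha$ and $w$ are odd.

Let $\bg\in\Gamma$. Clearly $P_{0,\bg}\in\mathcal L_\nu$. Under $P_{1,\bg}$ and for $|x|\le T$, the distribution function of $e$ given $X_1=x$ is $\Phi+\alpha(x)S$. It equals $1/2$ at $\vartheta x$. The conditional density lies between $\phi/2$ and $3\phi/2$. Since $|w|\le1$ and $|w'|\le2/h$, its $\nu$-H\"older constant is at most $2+|\alpha(x)|h^{-\nu}\le3$. Thus $P_{1,\bg}$ becomes a member of $\mathcal L_\nu$, with $X_1$ active, if we replace the conditional law of $e$ by $N(\vartheta X_1,1)$ when $|X_1|>T$. By \eqref{eq:trunc}, this changes the law of the sample by $o(1)$ in total variation.

\medskip\noindent\emph{The prior.} Let $\mathbb Q_0$ and $\mathbb Q_1$ be the laws of a sample of size $n$ from $P_{0,\bg}$ and $P_{1,\bg}$, averaged over $\bg\sim N(\bg_0,{\bf I}/n)$. We have $\Pr(\bg\notin\Gamma)\le2de^{-n/(32d)}$. Whenever this is $o(1)$, a procedure that succeeds on $\mathcal L_\nu$ satisfies
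\begin{equation}\label{eq:adv}
\mathbb Q_1(1\in\widehat\A)-\mathbb Q_0(1\in\widehat\A)\ge0.8-o(1).
\end{equation}

Write $\mathsf Z$ for the $n\times d$ design matrix and $\mathsf Y$ for the response vector. Under both hypotheses, $(\bg,\mathsf Z,\mathsf Y)$ follows the same Gaussian linear model. The posterior of $\bg$ given $(\mathsf Z,\mathsf Y)$ is $N(\bar\bg,\Sig)$, where
\[
\Sig=(\mathsf Z^\top\mathsf Z+n{\bf I})^{-1},\qquad \bar\bg=\Sig(\mathsf Z^\top\mathsf Y+n\bg_0).
\]
For $n\ge d$, the event $\Omega=\{\|\mathsf Z\|_{\rm op}\le3\sqrt n\}$ has probability at least $1-e^{-n/2}$. On it, $\Sig\succeq{\bf I}/(10n)$. Given $(\bg,\mathsf Z,\mathsf Y)$, the $X_{i1}$ are independent. Their densities are $\phi(x)$ under $\mathbb Q_0$, and
\begin{equation}\label{eq:tilt}
\phi(x)\{1+\alpha(x)w(e_i)\},\qquad e_i=Y_i-\bg^\top\Z_i,
\end{equation}
under $\mathbb Q_1$.

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
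Take $H=2Th$ and $n=\lfloor d/(40T^2h^2)\rfloor$. This is at least $cs\theta^{-2/(1+\nu)}/\log^2(1/\theta)$. It suffices to treat this $n$, since a procedure can discard observations. As $n/d\ge\theta^{-1/2}$ and $d\le\theta^{-2}$, \eqref{eq:adv} applies. We show that the total variation distance between $\mathbb Q_0$ and $\mathbb Q_1$ is $o(1)$, uniformly in $s$ and $\nu$.

Let $\E_*$ denote posterior expectation given $(\mathsf Z,\mathsf Y)$. By \eqref{eq:tilt}, the likelihood ratio is $\mathcal R=\E_*\prod_i\{1+\alpha(X_{i1})w(e_i)\}$. Put $V=\E\alpha(X_1)^2\le\min(1,4\vartheta^2/h^2)$. Under $\mathbb Q_0$, the $\alpha(X_{i1})$ are centered, independent of each other and independent of $(\mathsf Z,\mathsf Y)$. Expanding the product gives
\begin{equation}\label{eq:chi}
\E_{\mathbb Q_0}\{(\mathcal R-1)^2\I(\Omega)\}=\sum_{k=1}^n\binom nkV^ka_k,\qquad
a_k=\E\Bigl[\I(\Omega)\Bigl\{\E_*\prod_{i\le k}w(e_i)\Bigr\}^2\Bigr].
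\end{equation}

First let $k>20nh^2$. Jensen's inequality gives $a_k\le\{\E w(e)^2\}^k\le H^k$. Since $\nu\ge1/2$, we have $h^3\ge(4\vartheta T)^2$, and so $VH/h^2\le8\vartheta^2T/h^3\le1/(2T)$. The $k$th term of \eqref{eq:chi} is therefore at most $(3nVH/k)^k\le T^{-k}$. These terms sum to $o(1)$.

Now let $k\le20nh^2$. Put $t_i=1/h+\xi_i/H$, with independent $\xi_i\sim N(0,1)$. Then $w(z)=\E\sin(t_iz)$. Write each sine in terms of complex exponentials and use the characteristic function of the posterior. On $\Omega$, this gives
\[
\Bigl|\E_*\prod_{i\le k}w(e_i)\Bigr|\le\E_{t,\varepsilon}\exp\Bigl(-\frac1{20n}\Bigl\|\sum_{i\le k}\varepsilon_it_i\Z_i\Bigr\|_2^2\Bigr),
\]
where the $\varepsilon_i$ are independent random signs. Square both sides, apply Jensen's inequality, drop the indicator and integrate over the $\Z_i$. We obtain
\[
a_k\le\E_t\Bigl(1+\frac{1}{5n}\sum_{i\le k}t_i^2\Bigr)^{-d/2}.
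\]
Except with probability $e^{-kT^2/2}$, the average of $\xi_1,\ldots,\xi_k$ is at least $-T$. In that case $\sum_it_i^2\ge k/(4h^2)$. Using $\log(1+x)\ge x/2$ on $[0,1]$, we find
\[
a_k\le e^{-kT^2/2}+\exp\Bigl(-\frac{kd}{80nh^2}\Bigr)\le2\theta^{8k}.
\]
These terms of \eqref{eq:chi} sum to at most $2\sum_{k\ge1}(n\theta^8)^k=o(1)$. The event $\Omega^c$ has probability $o(1)$ under both laws. Hence the total variation distance is $o(1)$, which contradicts \eqref{eq:adv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Take $\nu=0$ and $H=\infty$, so that $h=4\vartheta T$. In this proof the oscillation is centered on the fixed hyperplane $y=\bg_0^\top\Z$, and we hide the distance from that hyperplane to the median.

Let $\bv$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $\xi_\bv$ be $\bv^\top\Z$ truncated to $[-T,T]$. By \eqref{eq:S}, $\bar S:=\E S(2h\xi_\bv)=-\phi(0)h\{\exp(-2)+o(1)\}$. For $|x|\le T$, put
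\[
\alpha_0(x)=\frac{\Phi(\vartheta x)-1/2}{\bar S-S(\vartheta x)} .
\]
The denominator is at least $\phi(0)h/2$, so $|\alpha_0|\le1/2$. Fix a smooth odd function $\chi$ that vanishes on $[-1,1]$, with $|\chi|\le1$ and $c_\chi=\int_1^\infty\phi\chi>0$. For $|x|\le T$ and $|z|\le2hT$, define
\begin{align*}
\lambda(x,z)&=\{\Phi(z)-1/2+\alpha_0(x)S(z)\}/c_\chi,\\
f_{x,z}(t)&=\phi(t)\{1+\alpha_0(x)w(t)+\lambda(x,z)\chi(t)\}.
\end{align*}
Here $\lambda=o(1)$ and $|\partial\lambda/\partial z|\le C$. Thus $f_{x,z}$ is a density between $\phi/4$ and $2\phi$. Its median is $z$, because $\int_{-\infty}^z\phi\chi=-c_\chi$. The choice of $\alpha_0$ ensures that
\begin{equation}\label{eq:match}
\E\lambda(x,2h\xi_\bv)=\lambda(x,\vartheta x).
\end{equation}

When $|X_1|\le T$, let $Y-\bg_0^\top\Z$ have conditional density $f_{X_1,\vartheta X_1}$ under $P$, and $f_{X_1,2h\xi_\bv}$ under $P_\bv$. When $|X_1|>T$, let it have density $\phi$ under both. Under $P$, the median of $Y$ is $\vartheta X_1+\bg_0^\top\Z$ unless $|X_1|>T$. Under $P_\bv$, it is $(\bg_0+2h\bv)^\top\Z$ unless $|X_1|>T$ or $|\bv^\top\Z|>T$. On the exceptional sets, substitute normal laws with these medians and unit variance. This gives members of $\mathcal L$ that disagree on whether $X_1$ is active. By \eqref{eq:trunc}, it changes the laws of the samples by $o(1)$.

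For the unmodified laws, \eqref{eq:match} gives
\[
\int\frac{dP_\bv\,dP_{\bv'}}{dP}=1+\int_{-T}^T\phi(x)\Bigl(\int\frac{\phi^2\chi^2}{f_{x,\vartheta x}}\Bigr)\mathrm{Cov}\{\lambda(x,2h\xi_\bv),\lambda(x,2h\xi_{\bv'})\}\,dx .
\]
The inner integral is at most $4$. By the Hermite expansion, the covariance is at most $|\bv^\top\bv'|\,\mathrm{Var}\{\lambda(x,2h\xi_\bv)\}\le Ch^2|\bv^\top\bv'|$. The chi-square divergence of $\E_\bv P_\bv^n$ from $P^n$ is therefore at most
\[
\E\exp(Cnh^2|\bv^\top\bv'|)-1,
\]
with $\bv'$ an independent copy of $\bv$. The variable $\sqrt d\,\bv^\top\bv'$ is sub-Gaussian with variance factor one. So the divergence is at most $1/4$ if $nh^2\le c\sqrt d$, and the total variation distance is then at most $1/4$. This rules out success. Since $h^2=1024\,\theta^2\log(1/\theta)$, part (b) follows. The last assertion of the theorem combines (b) with (a) for $\nu=1/2$.
\end{proof}

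\begin{proof}[Proof of Theorem \ref{thm:hard}]
Since observations can be discarded, we may assume $\eta<1/4$ and $n=\lfloor s^{1-\eta}\theta^{-2/(1+\nu)}\rfloor$. Then $n/d\ge s^{1/4}$ for large $s$, so \eqref{eq:adv} applies. Take $H=\infty$, so that $w(t)=\sin(t/h)$. Given a CLWE instance of dimension $q$, choose $s=\lceil q^{2/\eta}\rceil$ and put $\rho=6\sqrt q\,h$. Both $n$ and $p$ are polynomial in $q$, and
\begin{equation}\label{eq:small}
n\rho^2/d\le Cqs^{-\eta}\log(1/\theta)\to0 .
\end{equation}
We transform $n$ pairs $({\bf V}_i,A_i)$ into a regression sample.
\begin{enumerate}
\item Append $d-q$ independent standard normal coordinates to each ${\bf V}_i$. Apply one uniformly random orthogonal map to all the resulting vectors, and call them $\Z_i$. In case \eqref{eq:clwe}, we now have $A_i=6\sqrt q\,\bv^\top\Z_i+\xi_i$ modulo $2\pi$, where $\bv$ is uniform on the unit sphere of $\R^d$. The vector $\bv$ is independent of $\mathsf Z$, because $\mathsf Z$ has independent standard normal entries given the map and ${\bf w}$.
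\item Draw $\mathsf Y\sim N(\mathsf Z\bg_0,\ {\bf I}+\mathsf Z\mathsf Z^\top/n)$. This is its law given $\mathsf Z$ under both $\mathbb Q_0$ and $\mathbb Q_1$.
\item If $\Omega$ fails, stop and answer arbitrarily. Otherwise draw $\bg^\sharp\sim N(\bar\bg,\ \Sig-\rho^2{\bf I}/d)$. By \eqref{eq:small}, this covariance matrix is at least ${\bf I}/(20n)$ for large $q$.
\item Compute $B_i=(Y_i-\Z_i^\top\bg^\sharp)/h-A_i$. Draw $X_{i1}$ from the density
\[
\phi(x)\{1+\exp(1/2)\,\alpha(x)\sin B_i\}.
\]
To do so, draw $x\sim N(0,1)$, keep it with probability $\{1+\exp(1/2)\alpha(x)\sin B_i\}/2$, and otherwise reverse its sign. This is valid because $\alpha$ is odd and $|\alpha|\le1/2$.
\item Append $p-s$ independent standard normal predictors and run the selection procedure. Declare case \eqref{eq:clwe} if $1\in\widehat\A$.
\end{enumerate}
These steps take polynomial time and do not use $\bv$.

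If the $A_i$ are uniform, then the $B_i$ modulo $2\pi$ are independent and uniform given $(\mathsf Z,\mathsf Y,\bg^\sharp)$. The $X_{i1}$ are then independent standard normal variables, independent of $(\mathsf Z,\mathsf Y)$. The sample has law $\mathbb Q_0$, apart from the event $\Omega^c$.

In case \eqref{eq:clwe}, define $\bg=\bg^\sharp+\rho\bv$ and $e_i=Y_i-\bg^\top\Z_i$. Then $B_i=e_i/h-\xi_i$ modulo $2\pi$. Averaging over $\xi_i$ turns $\exp(1/2)\sin B_i$ into $\sin(e_i/h)$. Thus, given $(\bg,\mathsf Z,\mathsf Y)$, the $X_{i1}$ are independent with exactly the densities \eqref{eq:tilt}.

It remains to compare the law of $\bg$ given $(\mathsf Z,\mathsf Y)$ with the posterior. Let $U>0$ be independent of everything else, with $dU^2$ chi-square on $d$ degrees of freedom. Then $\rho U\bv\sim N(\bm0,\rho^2{\bf I}/d)$, so $\bg^\sharp+\rho U\bv$ has exactly the posterior law $N(\bar\bg,\Sig)$. Given $(\mathsf Z,\mathsf Y,U,\bv)$, the vectors $\bg^\sharp+\rho\bv$ and $\bg^\sharp+\rho U\bv$ are normal with a common covariance matrix that is at least ${\bf I}/(20n)$. The total variation distance between their laws is at most $\sqrt{20n}\,\rho|U-1|$. Also $\E(U-1)^2\le\E(U^2-1)^2=2/d$. The averaged distance is therefore at most $(40n\rho^2/d)^{1/2}$, which tends to zero by \eqref{eq:small}.

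So in case \eqref{eq:clwe} the law of the sample is within $o(1)$ of $\mathbb Q_1$. By \eqref{eq:adv}, the reduction has advantage at least $0.8-o(1)$.
\end{proof}

\subsection*{The efficient upper bound}
\begin{proof}[Proof of Proposition \ref{prop:lad}]
Write $m(\x)=\bb_0^\top\x$. By Assumptions~\ref{as:x} and \ref{as:g}, the nonzero entries of $\bb_0$ have size at least $\theta/\sqrt{2L}$. Put
\[
Q_n({\bf z})=n^{-1}\sum_i(|\epsilon_i-{\bf z}^\top\X_i|-|\epsilon_i|).
\]
The signs of the errors are fair and independent of the predictors. Hence $n^{-1}\sum_i\mathrm{sign}(\epsilon_i)\X_i$ is $N(\bm0,{\bf I}/n)$, and its sup-norm is at most $\lambda/2$ with probability at least $0.95$. On this event, $\hat{\bf z}=\hat\bb-\bb_0$ satisfies
\[
-\lambda\|\hat{\bf z}\|_1/2\le Q_n(\hat{\bf z})\le\lambda(\|\hat{\bf z}_\A\|_1-\|\hat{\bf z}_{\A^c}\|_1),
\]
so $\|\hat{\bf z}\|_1\le4\sqrt s\|\hat{\bf z}\|_2$.

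Fix $t\le1$. If $\|\hat{\bf z}\|_2>t$, convexity gives a vector ${\bf z}$ with $\|{\bf z}\|_2=t$, $\|{\bf z}\|_1\le4\sqrt s\,t$ and $Q_n({\bf z})\le\lambda\sqrt s\,t$. By \eqref{eq:excess}, $\E Q_n\ge ct^2$ on the sphere of radius $t$. Symmetrization and contraction \cite[Chapter 11]{blm}, followed by Markov's inequality, give
\[
\sup_{\|{\bf z}\|_1\le4\sqrt s\,t}|Q_n({\bf z})-\E Q_n({\bf z})|\le C\lambda\sqrt s\,t
\]
with probability at least $0.95$. These statements are incompatible when $t=C'\lambda\sqrt s$ with $C'$ large. The sample size condition makes this $t$ smaller than $\theta/\sqrt{8L}$. Thus $\|\hat\bb-\bb_0\|_\infty<\theta/\sqrt{8L}$, and $\widehat\A=\A$, with probability at least $0.9$.
\end{proof}

\end{document}
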